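# An Exact Bias Identity for Heterogeneous Treatment Bounds with Missing Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects learned in one population are often applied in another, where more is known about each individual. Yamin, Sharma, Kennedy and Wilder (2024) bound the effect conditional on these additional covariates. Their main theorem gives root-$n$ convergence and asymptotic normality for a bias-corrected estimator of the bounds. We give a short, self-contained proof. The idea is that their correction terms sum to the residual of the linear equation that defines the bound. One conditional expectation then gives the bias exactly, replacing several pages of expansion. Three of the six terms in the original bias bound turn out to be unnecessary. We also correct the hypotheses of the normality statement and show that the corrections are needed.

## 1 Introduction

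A hospital adopting a treatment usually records patient characteristics that the original trial did not. Effects conditional on those characteristics are not identified, but they must average to the effects that the trial does identify. Yamin et al. (2024), henceforth YSKW, turn this constraint into bounds and estimate the projection of each bound onto a parametric model. Their main result (Theorem 4, resting on the bias bound in Theorem 3) says that the estimator converges at the parametric rate even when its nuisance functions converge more slowly. This paper asks how much calculation that result requires.

The apparent difficulty is that each bound contains a ratio of nuisance functions. YSKW perturb the numerator and denominator separately, and then match the first-order remainders across three parts of an influence function. We never expand the ratio. We use the linear equation that it solves, and the estimated ratio cancels from the first-order term in one step.

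We make three contributions. First, we derive an exact formula for the bias, covering the estimated nuisances and the estimated truncation indicator together. Second, we deduce the convergence theorem for the same estimator, for both bounds and for linear and nonlinear models, using only elementary limit theorems. Finally, we determine when the normal limit holds. The printed theorem assumes a bias of order $O_{\mathbb P}(n^{-1/2})$, which suffices for the rate. For the stated normal limit one needs the $o_{\mathbb P}(n^{-1/2})$ bias and consistent nuisances that YSKW discuss just before the theorem.

**Additional related work:** The bounds descend from Duncan and Davis (1953); see also Cross and Manski (2002). The augmented inverse-probability-weighted pseudo-outcomes that we use go back to Robins, Rotnitzky and Zhao (1994). Our margin inequality is the one in Audibert and Tsybakov (2007). The sample-splitting and linearization arguments are standard (van der Vaart, 1998; Chernozhukov et al., 2018; Kennedy et al., 2021), and we include their proofs.

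The closest methods estimate the average of a maximum of regression functions by selecting among pseudo-outcomes (Luedtke and van der Laan, 2016; Levis et al., 2023; Semenova, 2023; Khandamiryan and Semenova, 2026). Semenova clears a denominator in a similar way for trimming bounds. Khandamiryan and Semenova use a related cancellation between a plug-in value and its correction. The YSKW score differs from these scores because it contains the estimated ratio itself. Our contribution is the identity that removes the ratio's first-order effect, after which none of the general theorems is needed.

All comparisons with YSKW refer to the October 2024 arXiv version. We have not compared our argument with the text of the 2026 journal version.

## 2 Problem Setup

Let $E=1$ indicate the study population and $E=0$ the target population. Covariates $V$ are recorded in both. Discrete covariates $W$ are recorded in the target, while a treatment $A\in\{0,1\}$ and an outcome $Y=Y^A$ are recorded in the study. The potential outcomes lie in $[a,b]$. Put $c=b-a$ and $X=(V,W)$.

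As in YSKW, we assume the following:

- In the study, treatment satisfies positivity and $A\perp Y^j\mid V$ for $j=0,1$.
- The law of $W$ given $V$ is the same in both populations.
- The fully conditional average treatment effect (CATE), $\mathbb E(Y^1-Y^0\mid V,W,E)$, does not depend on $E$.

The nuisance functions are

$$
\begin{aligned}
\mu_j&=\mathbb E(Y\mid V,A=j,E=1), & \pi_j&=\mathbb P(A=j,E=1\mid V),\\
\nu_w&=\mathbb P(W=w\mid V,E=0), & \rho&=\mathbb P(E=0\mid V).
\end{aligned}
$$

The restricted CATE is $\Delta=\mu_1-\mu_0$. For a function $q$ of $X$, we write $q_w=q(V,w)$. With $I_w=\mathbf 1(W=w)$, we have $q(X)=\sum_w I_wq_w$ and $\mathbb E(I_w\mid V)=\nu_w$.

## 3 Methodology

### 3.1 Partial identification bounds

Define $\tau_w$ as the solution of

$$
\Delta=\tau_w\nu_w+c(1-\nu_w). \tag{1}
$$

This is the effect in group $w$ if every other group has the largest possible effect. Set

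$$
f_w=\mathbf 1(\tau_w+c\ge0),\qquad \gamma_w=(\tau_w+c)f_w-c=\max\{\tau_w,-c\}.
$$

**Theorem 1** (YSKW). *Wherever $\nu_w>0$,*

$$
\gamma_w\le \mathbb E(Y^1-Y^0\mid V,W=w,E=1)\le\min\Big\{\frac{\Delta+c(1-\nu_w)}{\nu_w},\,c\Big\}.
$$

Proofs are in the Appendix. Given a weight $h\ge0$ and a possibly misspecified model $m(x;\theta)$, the estimand $\beta\in\mathbb R^p$ minimizes $\mathbb E[h(X)\{\gamma(X)-m(X;\theta)\}^2]$. With $g=h\,\partial m/\partial\theta$, its moment condition is

$$
\mathbb E\big[g(X;\beta)\{\gamma(X)-m(X;\beta)\}\big]=0. \tag{2}
$$

The substitution $(Y,a,b,m)\mapsto(-Y,-b,-a,-m)$ turns the upper-bound problem into the lower-bound problem. It therefore suffices to treat $\gamma$.

### 3.2 Estimation

Let $\eta=(\mu_0,\mu_1,\pi_0,\pi_1,\nu,\rho,f)$. The influence function in Theorem 2 of YSKW, in the general form given in their appendix, is

$$
\begin{aligned}
\varphi(\theta,\eta)=\sum_w g_w(\theta)\Big[\,&f_w\Big\{\frac{EA}{\pi_1}(Y-\mu_1)-\frac{E(1-A)}{\pi_0}(Y-\mu_0)\Big\}\\
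&+f_w(c-\tau_w)\frac{1-E}{\rho}(I_w-\nu_w)+I_w\{\gamma_w-m_w(\theta)\}\Big].
\end{aligned}\tag{3}
$$

Their main text takes $m(x;\theta)=\theta^Tx$ and $h=1$. The last term of (3) uses $W$ for every unit. We analyze (3) as it stands, and remove this requirement in Section 3.4.

Split an i.i.d. sample into parts $\mathcal D_1$ and $\mathcal D_2$, with $n=|\mathcal D_2|$. Fit $\hat\mu_j,\hat\pi_j,\hat\nu,\hat\rho$ on $\mathcal D_1$, and obtain $\hat\tau$ by substituting them into (1). Put $\hat f=\mathbf 1(\hat\tau+c\ge0)$ and $\hat\gamma=(\hat\tau+c)\hat f-c$. The estimator solves

$$
\mathbb P_n\varphi(\hat\beta,\hat\eta)=0,
$$

where $\mathbb P_n$ averages over $\mathcal D_2$. The operator $\mathbb P$ averages over a new observation with $\mathcal D_1$ held fixed. The bias is

$$
R_n=\mathbb P\{\varphi(\beta,\hat\eta)-\varphi(\beta,\eta)\}.
$$

**Assumption (Boundedness):** For some $\varepsilon>0$, the functions $\pi_j,\nu_w,\rho$ and their estimates lie in $[\varepsilon,1]$. The $\hat\mu_j$ lie in a fixed bounded interval.

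We assume this throughout. YSKW state the first part, and use the second when they absorb $\hat\tau$ into a constant. In particular, $W$ takes at most $1/\varepsilon$ values. The symbol $\lesssim$ hides constants that depend on neither $n$ nor the data.

### 3.3 Bias-Corrected Estimator

We use the same condition as YSKW on the mass near the truncation point.

**Assumption (Margin Condition):** For some $C$ and $\alpha\ge0$, we have $\mathbb P(|\tau(X)+c|\le t)\le Ct^\alpha$ for all $t>0$.

The usual pseudo-outcomes for $\Delta$ and $\nu_w$ are

$$
D=\Delta+\frac{EA}{\pi_1}(Y-\mu_1)-\frac{E(1-A)}{\pi_0}(Y-\mu_0),\qquad
N_w=\nu_w+\frac{1-E}{\rho}(I_w-\nu_w).
$$

The correction in (3) is $f_w$ times the residual of (1) at these pseudo-outcomes.

**Theorem 2.** *At both the true and the estimated nuisances,*

$$
\varphi(\theta,\eta)=\sum_w g_w(\theta)\{U_w-I_wm_w(\theta)\},\qquad
U_w=f_w\{D-\tau_wN_w-c(1-N_w)\}+I_w\gamma_w. \tag{4}
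$$

The conditional biases of $\hat D$ and $\hat N_w$ are the products

$$
r=\Big(\frac{\pi_1}{\hat\pi_1}-1\Big)(\mu_1-\hat\mu_1)-\Big(\frac{\pi_0}{\hat\pi_0}-1\Big)(\mu_0-\hat\mu_0),\qquad
s_w=\Big(\frac{\rho}{\hat\rho}-1\Big)(\nu_w-\hat\nu_w).
$$

These and the error in the indicator account for all of $R_n$.

**Theorem 3.** *For any $\{0,1\}$-valued function $\hat f$ of $X$,*

$$
R_n=\mathbb P\sum_w g_w(\beta)\Big[\hat f_w\{r+(c-\hat\tau_w)s_w\}+\nu_w(\tau_w+c)(\hat f_w-f_w)\Big]. \tag{5}
$$

*Suppose $g(\cdot\,;\beta)$ is bounded, and put*

$$
B_n=\|\hat\pi_1-\pi_1\|_2\|\hat\mu_1-\mu_1\|_2+\|\hat\pi_0-\pi_0\|_2\|\hat\mu_0-\mu_0\|_2+\|\hat\rho-\rho\|_2\|\hat\nu-\nu\|_2 .
$$

*If $\hat f=f$, then $|R_n|\lesssim B_n$. For the plug-in $\hat f$, under the margin condition,*

$$
|R_n|\lesssim B_n+\|\hat\tau-\tau\|_\infty^{1+\alpha}. \tag{6}
$$

Theorem 3 of YSKW is derived with the indicator known and with $g$ absorbed into the constant. Its bound is $B_n+\|\hat\nu-\nu\|_2^2+\sum_j\|\hat\mu_j-\mu_j\|_2\|\hat\nu-\nu\|_2$, so it follows from ours.

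We now pass from the bias to the estimator. YSKW leave regularity of the model to the estimating-equation results that they cite, and we make it explicit. Let $G(\theta)$ be the vector listing all $g_w(\theta)$ and $g_w(\theta)m_w(\theta)$, and put

$$
M=\frac{\partial\,\mathbb E\varphi(\theta,\eta)}{\partial\theta^T}\Big|_{\theta=\beta},\qquad \Sigma=\operatorname{Var}\varphi(\beta,\eta).
$$

**Assumption (Model):** We have $\mathbb E|G(\beta)|^2<\infty$, the matrix $M$ is nonsingular, and one of the following holds.

- *Linear case.* $m(x;\theta)=\theta^Tx$ and $\mathbb E[h(X)|X|^2]<\infty$.
- *Nonlinear case.* Almost surely, $G$ is differentiable at $\beta$ and $L(V)$-Lipschitz on a fixed neighborhood of $\beta$, where $\mathbb EL<\infty$. The root $\hat\beta$ is consistent.

**Theorem 4.** *Suppose the model assumption holds, the margin condition holds with $\alpha>0$, and the $L_2$ errors of $\hat\mu_j,\hat\pi_j,\hat\nu,\hat\rho$ are $o_{\mathbb P}(1)$. If $R_n=O_{\mathbb P}(n^{-1/2})$, then $|\hat\beta-\beta|=O_{\mathbb P}(n^{-1/2})$ and*

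$$
\sqrt n(\hat\beta-\beta)=-M^{-1}\sqrt n\,\{\mathbb P_n\varphi(\beta,\eta)+R_n\}+o_{\mathbb P}(1). \tag{7}
$$

*In that case,*

$$
\sqrt n(\hat\beta-\beta)\xrightarrow{\ d\ }\mathcal N(0,M^{-1}\Sigma M^{-1})
\quad\text{if and only if}\quad R_n=o_{\mathbb P}(n^{-1/2}).
$$

*In the linear case, the rate requires neither the margin condition nor consistent nuisances.*

For example, let $g$ be bounded and $\alpha\ge1$. By (6), the condition $R_n=o_{\mathbb P}(n^{-1/2})$ holds when the nuisance errors in $L_2$ and $\|\hat\tau-\tau\|_\infty$ are all $o_{\mathbb P}(n^{-1/4})$. These are the rates that YSKW propose.

### 3.4 Estimation from the observed data

When $W$ is missing for study units, one can replace $I_w$ by $N_w$ in the last term of (3). The ratio then cancels from the formula, leaving

$$
\psi(\theta,\eta)=\sum_w g_w(\theta)\big[f_w(D-c+2cN_w)-\{c+m_w(\theta)\}N_w\big].
$$

This score uses $W$ only when $E=0$, and has the envelope form of Semenova (2023). Its bias is

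$$
R_n'=R_n+\mathbb P\sum_w g_w(\beta)\{\hat\gamma_w-m_w(\beta)\}s_w .
$$

Hence $R_n'$ satisfies (6) when $G(\beta)$ is bounded. Theorem 4, apart from its last sentence, holds with $\psi$ and $R_n'$ in place of $\varphi$ and $R_n$ (Section 6.6).

## 4 Examples

**Setup:** One distribution shows why the hypotheses of the printed normality statement must change. Let $V\equiv1$. Let $W\in\{-1,1\}$, $E,A\in\{0,1\}$ and $\xi\in\{-\frac14,\frac14\}$ be independent and uniform. Set $Y^j=\frac54+\frac j2+\xi\in[1,2]$, and use the linear model with $h=1$.

Then $c=1$, $\Delta=\nu_w=\frac12$, $\tau=\gamma=0$ and $\beta=0$. The margin condition holds for every $\alpha$. By (4),

$$
\varphi(\beta,\eta)=\big(8E(2A-1)\xi,\ 2(1-E)W\big)^T,\qquad M=-\mathrm{Id},\qquad \Sigma=2\,\mathrm{Id}.
$$

In each example below, the nuisances not mentioned are exact, and the plug-in indicator is $\hat f=f=1$.

**Results:** First, for $n\ge64$, take $\hat\mu_1=\mu_1+n^{-1/3}$ and $\hat\pi_1=\pi_1/(1-n^{-1/6})$. Then $r=n^{-1/2}$ and $R_n=(2n^{-1/2},0)^T$. By (7), the limit of $\sqrt n(\hat\beta-\beta)$ has mean $(2,0)^T$. Thus $R_n=O_{\mathbb P}(n^{-1/2})$ does not imply a centered limit.

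Second, take $\hat\pi_j=\pi_j/2$. Then $R_n=0$, but the first coordinate of the score doubles, so its limiting variance is $8$ rather than $2$. Thus nuisance consistency cannot be dropped from the normality statement.

Finally, take $(\hat\nu_1,\hat\nu_{-1})=(\frac35,\frac25)$. Again $R_n=0$, so $\hat\beta$ is root-$n$ consistent although $\hat\nu$ is misspecified.

## 5 Discussion

The convergence theorem rests on using equation (1) twice. At the estimated nuisances it simplifies the score, and at the true nuisances it evaluates the score's mean.

The resulting identity also shows that the estimator is more robust than its original analysis suggests. YSKW conclude from their bound that no other nuisance can compensate for errors in $\hat\nu$. By (5), a correct $\hat\rho$ does compensate, except for the effect of $\hat\nu$ on the indicator $\hat f$. That exception matters, since a persistently wrong indicator can leave a nonvanishing bias.

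## 6 Appendix

### 6.1 Fully Conditional Bounds

Let $\kappa_w\in[-c,c]$ be the fully conditional CATE. The assumptions of Section 2 give $\Delta=\sum_{w'}\nu_{w'}\kappa_{w'}$, so $|\Delta-\nu_w\kappa_w|\le c(1-\nu_w)$. Solving for $\kappa_w$ and intersecting with $[-c,c]$ proves Theorem 1. ∎

### 6.2 Influence Function

The bracket in (3) equals

$$
f_w\{D-\Delta+(c-\tau_w)(N_w-\nu_w)\}+I_w(\gamma_w-m_w).
$$

By (1), $\Delta+(c-\tau_w)\nu_w=c$. The expression in braces is therefore $D-\tau_wN_w-c(1-N_w)$. The estimates also satisfy (1), so the same holds with hats. This proves Theorem 2. ∎

### 6.3 Bias Derivation

Hold $\mathcal D_1$ fixed. The definitions of the nuisances give

$$
\begin{aligned}
\mathbb E[E\,\mathbf 1(A=j)(Y-\hat\mu_j)\mid V]&=\pi_j(\mu_j-\hat\mu_j),\\
\mathbb E[(1-E)(I_w-\hat\nu_w)\mid V]&=\rho(\nu_w-\hat\nu_w).
\end{aligned}
$$

Hence $\mathbb E(\hat D\mid V)=\Delta+r$ and $\mathbb E(\hat N_w\mid V)=\nu_w+s_w$. Substitute these into (4) and eliminate $\Delta$ using (1):

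$$
\begin{aligned}
\mathbb E(\hat U_w\mid V)
&=\hat f_w\{\nu_w(\tau_w-\hat\tau_w)+r+(c-\hat\tau_w)s_w\}+\nu_w\{(\hat\tau_w+c)\hat f_w-c\}\\
&=\nu_w\gamma_w+\hat f_w\{r+(c-\hat\tau_w)s_w\}+\nu_w(\tau_w+c)(\hat f_w-f_w).
\end{aligned}
$$

In the second line, the two terms $\pm\nu_w\hat\tau_w\hat f_w$ have cancelled.

At the true nuisances this reads $\mathbb E(U_w\mid V)=\nu_w\gamma_w$, so $\mathbb E\varphi(\beta,\eta)=0$ by (2). Since $R_n=\mathbb P\sum_wg_w(\beta)(\hat U_w-U_w)$, we obtain (5).

The factors $g$, $\hat\tau$, $1/\hat\pi_j$ and $1/\hat\rho$ are bounded, and $\mathbb P\sum_w|s_w|\le\varepsilon^{-1}\mathbb P|s(X)|$. By Cauchy–Schwarz, the terms of (5) containing $r$ and $s_w$ are $\lesssim B_n$. The remaining term vanishes if $\hat f=f$.

### 6.4 Use of Margin Condition

Let $\hat f$ be the plug-in indicator and put $d=\|\hat\tau-\tau\|_\infty$. If $\hat f\ne f$, then zero lies between $\tau+c$ and $\hat\tau+c$, so $|\tau+c|\le d$. Therefore

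$$
\mathbb P\sum_w\nu_w|\tau_w+c|\,|\hat f_w-f_w|\le d\,\mathbb P(|\tau(X)+c|\le d)\le Cd^{1+\alpha}.
$$

This gives (6) and completes the proof of Theorem 3. ∎

### 6.5 Convergence

The proof uses the linearization

$$
0=\mathbb P_n\varphi(\beta,\hat\eta)+\hat M(\hat\beta-\beta),\qquad \hat M=M+o_{\mathbb P}(1). \tag{8}
$$

In the linear case, this is the estimating equation itself, with $\hat M=-\mathbb P_n[h(X)XX^T]$. The law of large numbers gives $\hat M\to M$, so a unique root exists with probability tending to one. We verify (8) for nonlinear models at the end of this subsection.

**Rate.** The $\hat U_w$ are uniformly bounded, so $|\varphi(\beta,\hat\eta)|\lesssim|G(\beta)|$. Given $\mathcal D_1$, the score has mean $R_n$. Chebyshev's inequality yields

$$
\mathbb P_n\varphi(\beta,\hat\eta)=R_n+O_{\mathbb P}(n^{-1/2}),
$$

and (8) gives the rate.

**Normality.** The variable $U_w$ is a continuous function of the values of $\mu_j,\pi_j,\nu_w,\rho$, except where $\tau_w+c=0$. That event has probability zero, because $\alpha>0$ and $\nu_w\ge\varepsilon$. Nuisance consistency therefore gives $\hat U_w\to U_w$ in probability, jointly over $\mathcal D_1$ and a new observation. By dominated convergence,

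$$
\mathbb E|\varphi(\beta,\hat\eta)-\varphi(\beta,\eta)|^2\to0 .
$$

Apply Chebyshev's inequality to this difference, conditionally on $\mathcal D_1$:

$$
\mathbb P_n\varphi(\beta,\hat\eta)=\mathbb P_n\varphi(\beta,\eta)+R_n+o_{\mathbb P}(n^{-1/2}).
$$

With (8), this proves (7). If $R_n=o_{\mathbb P}(n^{-1/2})$, the central limit theorem gives the stated limit. Here $M$ is symmetric because $\varphi$ is a gradient in $\theta$.

**Converse.** Suppose the stated limit holds. By (7), both $S_n=\sqrt n\,\mathbb P_n\varphi(\beta,\eta)$ and $S_n+\sqrt nR_n$ converge in law to $\mathcal N(0,\Sigma)$. The variables $S_n$ and $R_n$ depend on different parts of the sample, so they are independent. Dividing characteristic functions shows that the characteristic function of $\sqrt nR_n$ tends to $1$. Hence $\sqrt nR_n=o_{\mathbb P}(1)$.

**Nonlinear models.** Let a dot denote the derivative in $\theta$ at $\beta$. For small $\delta>0$, put

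$$
\omega_\delta=\sup_{0<|\theta-\beta|\le\delta}\frac{|G(\theta)-G(\beta)-\dot G(\theta-\beta)|}{|\theta-\beta|}\le 2L .
$$

Dominated convergence gives $M=\mathbb E\dot\varphi(\eta)$, and $\mathbb E\omega_\delta\to0$ as $\delta\to0$. By (4), the score is linear in $G(\theta)$ with bounded coefficients. On the event $|\hat\beta-\beta|\le\delta$, it follows that

$$
\begin{aligned}
&\big|\mathbb P_n\{\varphi(\hat\beta,\hat\eta)-\varphi(\beta,\hat\eta)\}-M(\hat\beta-\beta)\big|\\
&\qquad\lesssim|\hat\beta-\beta|\Big\{\mathbb P_n\omega_\delta+\mathbb P_n\Big[L\sum_w|\hat U_w-U_w|\Big]+|\mathbb P_n\dot\varphi(\eta)-M|\Big\}.
\end{aligned}
$$

The first term in braces has mean $\mathbb E\omega_\delta$. The mean of the second tends to zero by dominated convergence. The third is $o_{\mathbb P}(1)$ by the law of large numbers. Apply Markov's inequality, and let $n\to\infty$ and then $\delta\to0$. Since $\hat\beta$ is consistent, the left side is $o_{\mathbb P}(1)|\hat\beta-\beta|$. This is (8), and completes the proof of Theorem 4. ∎

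Smoothness of the model enters only through (8), where an additional $o_{\mathbb P}(n^{-1/2})$ error is harmless. The proof therefore also covers approximate roots, and models for which this linearization is obtained from Donsker conditions, as in Kennedy et al. (2021).

### 6.6 Observed-Data Score

We have $\psi-\varphi=\sum_wg_w(\gamma_w-m_w)(N_w-I_w)$ and $\mathbb E(\hat N_w-I_w\mid V)=s_w$. This gives the formula for $R_n'$. It also gives $\mathbb E\psi(\theta,\eta)=\mathbb E\varphi(\theta,\eta)$, so $M$ is unchanged.

Like $\varphi$, the score $\psi$ is linear in $G(\theta)$, with bounded coefficients whose estimates converge in probability. Section 6.5 applies with these coefficients in place of the $U_w$. For a linear model, use the displayed bound under "Nonlinear models" with $\omega_\delta=0$ for every $\delta$. It shows that the slope of $\mathbb P_n\psi(\cdot\,,\hat\eta)$ converges to $M$, so (8) holds without assuming that $\hat\beta$ is consistent. ∎
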